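# TERMINATION TIME OF ASYNCHRONOUS ITERATIVE ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how long an iteration $x:=f(x)$ takes to come to rest when each processor owns one of $p$ scalar components and decides locally whether to change it. Let $f$ be a maximum norm contraction of modulus $\alpha$, and let $H=1/(1-\alpha)$. The usual rule discards updates smaller than $\epsilon$. For fixed $\alpha$, we show that its worst case termination time grows like $p^{H\ln H+O(H)}$, even in a synchronous execution. For value iteration with two actions per state and $H=O(p)$, the time can be exponential in $p$. For decision problems with polynomial $H$, computing the output is PSPACE-hard.

We then give a rule that uses one counter per processor and no additional messages. If delays and update intervals are bounded by an unknown constant $B$, it terminates in time $O(BH\log(BHR/\epsilon))$, where $R\ge\epsilon$ bounds the initial error. This bound does not involve $p$. A variant covers all maximum norm nonexpansive mappings that have a fixed point. Finally, every deterministic local rule needs $\Omega(p)$ steps if it is memoryless, and $\Omega(p)$ rounds under total asynchronism with out-of-order delivery. For fixed $\alpha$, the last bound is attained.

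**Keywords:** Asynchronous algorithms, termination, contraction mappings, dynamic programming, lower bounds.

## 1. INTRODUCTION

Consider a distributed execution of the iteration $x:=f(x)$, in which processor $i$ maintains $x_i$ and transmits it whenever it changes. For the computation to end, the processors must eventually stop changing their components. Bertsekas and Tsitsiklis [BT2, Section 5] analyzed the most natural way of arranging this:

$$x_i:=f_i(x)\ \text{ if } |f_i(x)-x_i|\ge\epsilon,\qquad x_i \text{ is unchanged otherwise.}\tag{1.1}$$

We call (1.1) the *threshold rule*. They proved that it terminates when $f$ is a maximum norm contraction, and asked for economical procedures in cases where it does not. Similar tests are common in graph processing and dynamic programming [L], [WS].

The proof in [BT2] is by contradiction and gives no bound on the termination time. The rate estimates in that paper, and later ones such as [FJ], concern the unmodified iteration. This reduces an error $R$ to $\epsilon$ in $O(H\log(R/\epsilon))$ synchronous steps, whatever the number $p$ of processors. It is therefore natural to ask whether an iteration can be made to *stop* as quickly as it *converges*. We obtain three answers.

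(a) The threshold rule cannot do this. Discarding small updates can make synchronous value iteration run for exponentially many steps.

(b) A different local rule can, provided that delays and update intervals are bounded. It requires no knowledge of that bound, or of $\alpha$, $R$ or $p$. A variant handles nonexpansive mappings, for which (1.1) may never terminate.

(c) No deterministic local rule can do it without memory, or under total asynchronism. Thus the distinction between partial and total asynchronism, which does not affect convergence measured in rounds, does affect termination.

Earlier work on termination [SB], [E], [MG] is mainly concerned with the correctness of protocols that supplement the iteration with additional communication. Exponential message counts are known for the asynchronous Bellman–Ford algorithm [BT1, Section 6.4], but they are caused by unfavorable timing and disappear in a synchronous execution. Exponential lower bounds and PSPACE-hardness are known for policy iteration and the simplex method [F], [FS], [ZY]. Threshold networks are also known to simulate space-bounded computation [O].

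We borrow several devices. Section 3 uses the C-element of Muller and Bartky [MB] and McShane's extension formula [M]. Section 4 uses the play operator of hysteresis theory [KP] and a form of Halpern's anchoring [H]. Dead zones have been used to stop consensus algorithms [DF].

**Outline of the paper.**

Section 2 describes the model. Section 3 estimates the termination time of the threshold rule from above and below, and then treats dynamic programming. Section 4 introduces the new rule. Section 5 contains lower bounds for arbitrary deterministic local rules.

## 2. THE ALGORITHMIC MODEL AND LOCAL TERMINATION RULES.

Throughout, $\|\cdot\|$ is the maximum norm on $\Re^p$. Weighted maximum norms reduce to this case by scaling the components and their tolerances.

**Assumption 2.1.** The mapping $f:\Re^p\mapsto\Re^p$ has a fixed point $x^*$. For some $\alpha\in(0,1]$, it satisfies $\|f(x)-f(y)\|\le\alpha\|x-y\|$ for all $x,y$.

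When $\alpha<1$ we write $H=1/(1-\alpha)$. We let $R=\|x(0)-x^*\|$ and $X=\{x\mid\|x-x^*\|\le R\}$. The set $X$ is a box that $f$ maps into itself. The *residual* of component $i$ at $x$ is $|f_i(x)-x_i|$. We write $\ln^+u=\max\{0,\ln u\}$.

Processor $i$ is active at the times in a set $T^i$ of nonnegative integers. At $t\in T^i$ it computes the *target*

$$y_i(t)=f_i\big(x_1(\tau^i_1(t)),\ldots,x_p(\tau^i_p(t))\big),\qquad 0\le\tau^i_j(t)\le t,\quad\tau^i_i(t)=t,$$

and then chooses $x_i(t+1)$. We call this an *update*, even if $x_i$ is left as it was. At all other times $x_i(t+1)=x_i(t)$.

**Assumption 2.2.** (Total asynchronism) Each $T^i$ is infinite, and $\tau^i_j(t)\to\infty$ as $t\to\infty$ in $T^i$.

**Assumption 2.3.** (Partial asynchronism) There is an integer $B$ such that any $B$ consecutive times include an element of $T^i$, and $\tau^i_j(t)>t-B$ for all $i,j$ and $t\in T^i$.

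Assumptions 2.1 and 2.2 are always in effect. Assumption 2.3 is used only where stated. The case $B=1$ is the synchronous execution.

Under total asynchronism we measure time in rounds. Times $0=t_0<t_1<\cdots$ form a *sequence of rounds* if, for every $n$, each processor has an update in $[t_n,t_{n+1})$ such that this update and all its later ones use only values from times $\ge t_n$. Such a sequence always exists. We can take $t_n=2nB$ under Assumption 2.3, and $t_n=n$ in the synchronous case.

The *termination time* $t^*$ is the first time from which $x(t)$ is constant. An execution *terminates within $n$ rounds* if $t^*\le t_n$ for every sequence of rounds.

A *local rule* determines $x_i$ after each update as a function of $x_i(0)$ and of the targets that processor $i$ has computed so far. Different processors may use different functions. The rule is *admissible* if, whenever the targets are eventually equal to some $y$, the value $x_i$ is eventually constant and within $\epsilon$ of $y$. If an admissible rule terminates, its final vector satisfies $\|f(x)-x\|\le\epsilon$. Rule (1.1) is admissible.

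Two observations will be used repeatedly. For an interval $I$ of times, let

$$\operatorname{osc}(I)=\max_i\sup_{s,t\in I}|x_i(s)-x_i(t)|.$$

(O1) Two targets of the same processor, computed from values at times in $I$, differ by at most $\alpha\operatorname{osc}(I)$.

(O2) For rule (1.1) and the rule of Section 4, if $x(t)$ is constant on $[t_n,t_{n+1}]$, then $t^*\le t_n$. Indeed, each processor has then seen the current vector and declined to move. Neither rule moves later unless the target changes.

For both rules, termination can be detected by standard methods [DS], as explained in [BT2]. We do not count the cost of detection.

## 3. TERMINATION TIME OF THE THRESHOLD RULE.

### 3.1. Contracting iterations.

Let $\alpha<1$, and define

$$K^+=1+\lfloor\log_{1/\alpha}(4H)\rfloor,\qquad K^-=1+\lfloor\log_{1/\alpha}(H/4)\rfloor.$$

Since $H-1\le1/\ln(1/\alpha)\le H$, both numbers are $H\ln H+O(H)$.

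**Proposition 3.1.** The threshold rule terminates within $\lceil H\ln^+(R/\epsilon)\rceil+2\binom{p+K^+}{K^+}$ rounds.

**Proof.** The iterates remain in $X$, and after each update $x_i$ is within $\epsilon$ of its target. Induction on $n$ gives $\|x(t)-x^*\|\le\alpha^nR+\epsilon H$ for $t\ge t_n$. Hence, for $n_0=\lceil H\ln^+(R/\epsilon)\rceil$,

$$\operatorname{osc}([t_{n_0},\infty))\le4\epsilon H<\epsilon\alpha^{-K^+}.$$

In view of (O2), the following lemma completes the proof.

**Lemma 3.1.** Suppose that $x$ changes in every round of $[t_a,t_b]$, that at most $r$ components change in this interval, and that $\operatorname{osc}([t_a,t_b])<\epsilon\alpha^{-k}$. Then $b-a\le2\binom{r+k}{k}-2$.

**Proof of Lemma 3.1.** We use induction on $r+k$. If $r=0$ or $k=0$, no change is possible, so $b=a$. Otherwise, we may assume that $b\ge a+2$.

Let $c\ge a+2$ be the least index such that every component that changes in $[t_{a+1},t_b]$ has changed in $[t_{a+1},t_c]$. At most $r-1$ components change in $[t_{a+1},t_{c-1}]$. Throughout $[t_c,t_b]$, each nonconstant component equals a target computed from values in $[t_a,t_b]$. By (O1), $\operatorname{osc}([t_c,t_b])<\epsilon\alpha^{-(k-1)}$.

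Adding the bounds for these two intervals and the two remaining rounds, we obtain

$$b-a\le2+\left[2\tbinom{r+k-1}{k}-2\right]+\left[2\tbinom{r+k-1}{k-1}-2\right]=2\tbinom{r+k}{k}-2.$$

**Q.E.D.**

The exponent in this estimate is asymptotically correct, and no choice of update order improves it.

**Proposition 3.2.** Let $H\ge4$, $K=K^-$, and $p=(q+1)K$, where $q$ is a positive integer. There exist a contraction of modulus $\alpha$ on $\Re^p$ and an initial vector, with $R\le\epsilon H^2/4$, such that $t^*\ge q^K$ in every execution of the threshold rule without delays. This includes the synchronous execution.

**Proof.** We first describe the trajectory and then construct $f$. There are levels $\ell=0,\ldots,K-1$. Level $\ell$ has bits $c_{\ell1},\ldots,c_{\ell q}$ and $r_\ell$, all initially zero. Define the procedure

> RUN($\ell$): for $j=1,\ldots,q$, flip $c_{\ell j}$ and then, if $\ell\ge1$, execute RUN($\ell-1$). Finally, flip $r_\ell$.

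Executing RUN($K-1$) produces a sequence of $M\ge q^K$ flips.

Let $C_\ell$ be the parity of $\sum_jc_{\ell j}$, and let $C_K=1$. The number of calls to RUN($\ell$) that have started has parity $C_{\ell+1}$. The number completed has parity $r_\ell$. Thus RUN($\ell$) is in progress exactly when $C_{\ell+1}\ne r_\ell$.

The next flip is at level $\ell$ exactly when RUN($\ell$) is in progress and RUN($\ell-1$), if it exists, is not. The bit flipped is then the first $c_{\ell j}$ equal to $r_\ell$, or $r_\ell$ itself if there is none. We conclude that:

(i) The next value of a bit at level $\ell$ is determined by the current bits at levels $\ge\ell-1$.

(ii) When a bit at level $\ell$ flips, its new value is $C_{\ell+1}$.

Represent a bit at level $\ell$ by $0$ or $s_\ell=\epsilon\alpha^{-\ell}$. Let $z(n)$ be the resulting vector after $n$ flips, and set $z(M+1)=z(M)$. For $0\le n\le M$, define

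$$J_i(n)=\begin{cases}\{z_i(n+1)\},&\text{if }z_i(n+1)\ne z_i(n),\\ [z_i(n)-\epsilon/2,\ z_i(n)+\epsilon/2],&\text{otherwise.}\end{cases}$$

We claim that

$$\operatorname{dist}\big(J_i(n),J_i(n')\big)\le\alpha\|z(n)-z(n')\|.\tag{3.1}$$

If $z_i(n+1)=z_i(n'+1)$, the two sets intersect. Suppose otherwise, and let $i$ be at level $\ell$.

If both sets are singletons, their distance is $s_\ell$. By (ii), $z(n)$ and $z(n')$ differ at level $\ell+1$, which gives (3.1).

If one set is an interval, their distance is at most $s_\ell-\epsilon/2$. Since $s_\ell\le\epsilon H/4$ and $1-\alpha^2<2/H$, this is at most $\alpha^2s_\ell$. By (i), $\|z(n)-z(n')\|\ge\alpha s_\ell$, and (3.1) follows again.

Now let

$$f_i(x)=\min_{0\le n\le M}\big\{\max J_i(n)+\alpha\|x-z(n)\|\big\}.$$

This mapping has modulus $\alpha$, and (3.1) implies that $f_i(z(n))\in J_i(n)$. Therefore, at $z(n)$ with $n<M$, exactly one component has residual at least $\epsilon$, and updating it gives $z(n+1)$. Every execution without delays that starts at $z(0)$ visits all the $z(n)$. Finally, $R\le H\|f(z(0))-z(0)\|\le\epsilon H^2/4$. **Q.E.D.**

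For fixed $\alpha$ and $R/\epsilon\ge H^2/4$, the worst case number of rounds thus lies between constant multiples of $p^{K^-}$ and $p^{K^+}$. All other residuals in the example are at most $\epsilon/2$. Consequently, varying the thresholds within $(\epsilon/2,\epsilon]$, even at random, has no effect.

### 3.2. Monotone iterations and dynamic programming.

The preceding mapping has no convenient description, and one might hope that structured problems behave better. Consider the mapping associated with a discounted Markov decision problem,

$$f_i(x)=\max_a\Big[r(i,a)+\alpha\sum_jP(j\mid i,a)\,x_j\Big].\tag{3.2}$$

It is a contraction, and it is also monotone and convex.

**Proposition 3.3.** Consider the threshold rule for (3.2), with rewards in $[-1,1]$, $x(0)=0$, and $\epsilon=0.975$.

(a) For every $m\ge1$, there is a problem with $18m+7$ states, at most two actions per state, and $H=500(6m+4)$, for which the synchronous execution takes more than $2^m$ steps. A Gauss–Seidel execution, in a suitable fixed order, takes more than $2^m$ sweeps.

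(b) Given a problem with rational data, an integer $H$ written in unary, and a state $i$, it is PSPACE-hard to decide whether the synchronous execution terminates with $x_i=0$.

On these problems the unmodified iteration brings all residuals below $\epsilon$ within $H$ steps. Other values of $\epsilon$ are obtained by scaling the rewards.

**Proof.** We show that the threshold rule can simulate certain Boolean networks, and then construct the required networks.

Each node of a *network* is on or off, and has one, two or three *groups*. A group is either a set of nodes, in which case it is on when at least one member is on, or a constant that is always on. In one step, all nodes are updated simultaneously. A node turns on if all its groups are on, turns off if all are off, and otherwise keeps its value.

We say that the network has *depth $D$* if there are numbers $d(v)\in[1,D-1]$ for the nodes and weights $\lambda_G\ge1/24$ for the groups such that, for every node $v$,

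$$\sum_{G\text{ of }v}\lambda_G=1,\qquad\sum_{G\text{ of }v}\lambda_G\,\bar d(G)\le d(v)-\tfrac12.\tag{3.3}$$

Here $\bar d(G)$ is the largest value of $d$ on $G$, and is zero for an empty or constant group. The network may have cycles, since (3.3) constrains only an average.

**Lemma 3.2.** A network of depth $D$, with a given initial state, is simulated by the threshold rule on a problem with $H=500D$, rewards in $[-1,1]$, and $x(0)=0$. The problem has one state for each node, one for each group, and one absorbing state. One network step takes two synchronous steps or one Gauss–Seidel sweep.

**Proof of Lemma 3.2.** Let $d(G)=\bar d(G)+1/4$ and $h=1/(100D)$. For every node or group $i$, let $w_i=1+h\,d(i)\in[1,1.01]$. Define

$$f_G(x)=\frac1{w_G}\max_{u\in G}w_ux_u,\qquad f_v(x)=\frac1{w_v}\sum_{G\text{ of }v}\lambda_Gw_Gx_G.$$

For an empty group we set $f_G=0$, and for a constant group $f_G=1/w_G$.

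By (3.3), each linear function appearing in $f_i$ has nonnegative coefficients whose sum is at most $1-h/(4w_i)\le1-h/5$. So $f$ has the form (3.2) with $\alpha=1-h/5$. The missing probability is sent to an absorbing state with zero reward, whose component stays at zero.

Encode "on" by $x_i=1/w_i$ and "off" by $x_i=0$. The residual of a group is zero if its encoded value agrees with the current nodes. Otherwise the residual exceeds $0.99$, and the target is the correct encoding.

If all groups of a node disagree with it, its residual exceeds $0.99$ and its target is the opposite encoding. In every other case its residual is at most $23/24<0.96$, so it does not move.

Start from the vector $x^0$ that encodes the initial nodes and their groups. In a synchronous execution, the nodes perform a network step at even times and the groups catch up at odd times. A sweep that visits all nodes before all groups accomplishes both.

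Finally, replace $f(x)$ by $f(x+x^0)-x^0$. This moves the initial vector to zero and preserves the form (3.2). Each new reward is the difference of two numbers in $[0,1]$. **Q.E.D.**

We now construct a counter. It consists of three *clock* nodes $(0,r)$, $r=0,1,2$, and *wheels* $k=1,\ldots,m$, each with nodes $(k,j)$, $j=0,\ldots,5$. We specify the intended value of every node at *ticks* $n=0,1,\ldots$. Let

$$\pi_k(n)=\lfloor n/2^{k-1}\rfloor\bmod6,\qquad E_k=6(2^m-2^{k-1}).$$

Node $(k,j)$ is on at tick $n$ if and only if $n<E_k$ and $\pi_k(n)=j$. Node $(0,r)$ is on if and only if $n\le E_1$ and $n\equiv r\pmod3$.

The clock node $(0,r)$ has one group, consisting of the two nodes $(1,j)$ with $j\equiv r-1\pmod3$. Its intended value at tick $n\ge1$ equals that of its group at tick $n-1$.

A wheel node $(k,j)$ has two groups. Let $r=j\bmod3$.

- Its *timing group* is $\{(0,r)\}$ if $k=1$, and $\{(k-1,2r),(k-1,2r+1)\}$ if $k\ge2$.
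- Its *data group* is $\{(k,j-1)\}$ if $j\ge1$. For $j=0$ it is $\{(k+1,2),(k+1,5)\}$ if $k<m$, and is empty if $k=m$.

For part (b) we attach a cellular automaton of radius one, with a fixed alphabet $S$, on a ring of $M$ cells. It is PSPACE-hard to decide whether an accepting symbol ever appears in such an automaton, by the usual simulation of a space-bounded Turing machine. Choose $m=O(M)$ with $2^m\ge|S|^M$, so that every reachable configuration occurs before step $E_1$.

For each $r$ modulo 3 and each cell $i$, we add the following nodes.

- A *cell node* $[r,i,s]$ for each $s\in S$. It is on at tick $n$ if and only if $n<E_1$, $n\equiv r\pmod 3$, and cell $i$ holds $s$ after $n$ steps of the automaton.
- A *conjunction node* for each triple $(s_1,s_2,s_3)$. Its three groups are the singletons $[r,i-1,s_1]$, $[r,i,s_2]$, $[r,i+1,s_3]$. It is on at tick $n$ if and only if all three are.

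The timing group of $[r,i,s]$ is $\{(1,r),(1,r+3)\}$. Its data group consists of the conjunction nodes for $r-1$ and $i$ whose triple produces $s$.

We also add a *flag*, initially off. It has a constant group and a group containing all cell nodes with an accepting symbol.

Assign *stage* 0 to the clock, stage $k$ to wheel $k$, stage 2 to the cell nodes, and stage 3 to the conjunction nodes. Start all these nodes at their intended values for tick 0.

**Lemma 3.3.** After $t$ network steps, each node of stage $k$ has its intended value for tick $N_k(t)=\max\{0,\lceil(t-k)/2\rceil\}$.

**Proof of Lemma 3.3.** The intended values of a wheel or cell node $v$ have four properties.

(i) If $v$ is on at tick $n$, so is its timing group.

(ii) If $v$ is off and its timing group is on at tick $n$, then its data group is off at tick $n$, and also at tick $n-1$ if $n\ge1$.

(iii) If $v$ turns on at tick $n\ge1$, its data group is on at tick $n-1$.

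(iv) If $v$ turns off at tick $n$, its timing group is off at tick $n$ and its data group is off at tick $n-1$.

For cell nodes these follow directly from the definitions. Consider $v=(k,j)$. Its timing group can be on only if $\pi_k(n)\in\{j,j+3\}$ modulo 6, and it is on in these cases when $n<E_k$. For $j\ge1$, its data group is on exactly when $n<E_k$ and $\pi_k(n)=j-1$. For $j=0$, it is on exactly when $n<E_{k+1}$ and $\pi_k(n)\in\{4,5\}$, where $E_{m+1}=0$.

Note also that $\pi_k$ advances by at most one position per tick, that $E_k$ is a multiple of the period $6\cdot2^{k-1}$, and that $E_k-E_{k+1}$ is one period. These facts give (i), (iii) and (iv), as well as (ii) when $\pi_k(n)=j+3$.

In the remaining case of (ii), we have $\pi_k(n)=j$ and $n\ge E_k$. The data group is off at tick $n$. It could be on at tick $n-1$ only if $j\ge1$ and $n=E_k$, which is impossible because $\pi_k(E_k)=0$.

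We now use induction on $t$. The claim for the clock follows from $N_0(t+1)=N_1(t)+1$.

For a node of stage $k\ge1$, let $n=N_k(t+1)=N_{k-1}(t)$. The timing group of a wheel or cell node is at tick $n$. The node itself and its data group, whose stage is $k$ or $k+1$, are each at tick $n$ or $n-1$. If the node is at tick $n-1$, so is its data group.

If the node already has its value for tick $n$, it keeps that value by (i) and (ii). Otherwise, it switches by (i) and (iii), or by (iv).

A conjunction node sees all its groups at tick $n$, so it turns on exactly when intended. If it was on at tick $n-1$, all its groups are off at tick $n$, and it turns off. **Q.E.D.**

It remains to verify (3.3). Let $d(k,j)=6(m-k)+j+1$ for wheel nodes. Let $d$ be $6m+1$ for the clock, $6m+2$ for cell nodes, and $6m+3$ for conjunction nodes and the flag.

The data group of a wheel node $v$ has $\bar d\le d(v)-1$, and its timing group has $\bar d\le d(v)+11$. Weights $23/24$ and $1/24$, respectively, give (3.3). For every other node, equal weights suffice. The network therefore has depth $D=6m+4$.

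The counter alone has $6m+3$ nodes and $12m+3$ groups, each with at most two members. Its clock changes at every tick up to $E_1+1>2^m$. This proves (a).

The flag turns on if and only if the automaton accepts, and it never turns off. The construction takes polynomial time, which proves (b). **Q.E.D.**

The example does not depend on exact coincidences. Suppose that $f$ is perturbed by at most $1/(200H)$ on the set $\|x\|\le2$. By induction, the iterates are perturbed by at most $1/200$ and the residuals by at most $1/100$. The same components therefore change at the same times.

The initial condition does matter. Suppose that $f$ is monotone and $f(x(0))\le x(0)$, as in the rate comparisons of [BT2, Section 3]. Then the synchronous iterates decrease and stay above $x^*$, so each component changes at most $R/\epsilon$ times.

## 4. TERMINATION WITH A WIDENING DEAD ZONE.

Under the threshold rule, a component can store a residual almost as large as $\epsilon$ and release all of it after a small disturbance. We remove this amplification by moving the component only to the edge of a tolerance zone around its target. We also widen the zone slowly, so that small disturbances are eventually absorbed.

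Fix $\delta\in[0,\epsilon/2]$, and let

$$\theta_k=\frac{\epsilon}{2}\cdot\frac{k}{k+1}.$$

At its $k$th update, with target $y$, processor $i$ applies the *dead zone rule*

$$x_i:=\begin{cases}y-\theta_k,&\text{if }y-x_i>\theta_k+\delta,\\ y+\theta_k,&\text{if }x_i-y>\theta_k+\delta,\\ x_i,&\text{otherwise.}\end{cases}\tag{4.1}$$

The counter $k$ includes updates that cause no change, and it is never transmitted. After the update, $|x_i-y|\le\theta_k+\delta<\epsilon$, so the rule is admissible. The new value lies between the old value and the target, so the iterates remain in $X$.

### 4.1. Termination time estimates.

**Proposition 4.1.** The dead zone rule has the following properties.

(a) If $\delta>0$, every execution terminates, even when $\alpha=1$.

(b) If $\alpha<1$ and $0<\delta\le\epsilon/(8H)$, every execution terminates within $\lceil H\ln^+(R/\delta)\rceil+1+\lceil4pH\rceil$ rounds.

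(c) Suppose that $\alpha<1$ and Assumption 2.3 holds. Let

$$N=\Big\lceil2H\ln\big(500B^2H^2\max\{1,R/\epsilon\}\big)\Big\rceil.$$

If $0\le\delta\le\epsilon/(200HB^2N^2)$, then $t^*\le2BN$.

The choice $\delta=0$ gives (c) with no knowledge of the problem or the computing system. A positive $\delta$ in the range of (c) gives all three guarantees.

**Proof.** (a) Let $\omega=\lim_{s\to\infty}\operatorname{osc}([s,\infty))$. If the execution does not terminate, then $\omega\ge\delta>0$. Choose $i$ with $\limsup x_i-\liminf x_i=\omega$. This component is bounded and changes infinitely often by more than $\delta$. It therefore moves infinitely often in both directions.

An upward move ends at least $\theta_1=\epsilon/4$ below the target, and $x_i$ does not increase again until the next upward move. Hence $\limsup x_i\le\limsup y_i-\epsilon/4$. Similarly, $\liminf x_i\ge\liminf y_i+\epsilon/4$. Using (O1) and Assumption 2.2, we obtain $\omega\le\alpha\omega-\epsilon/2$, a contradiction.

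For the other two parts, we show that the oscillation contracts even though the limit of the iterates need not be $x^*$.

**Lemma 4.1.** If $\alpha<1$, then $\omega_n=\operatorname{osc}([t_n,\infty))$ satisfies $\omega_n\le2R\alpha^n+2\delta H$.

**Proof of Lemma 4.1.** We have $\omega_0\le2R$, so it suffices to prove that $\omega_{n+1}\le\alpha\omega_n+2\delta$.

Fix $i$. Let $s\in[t_n,t_{n+1})$ be the time of the update specified in the definition of a round, and suppose that it is the $k$th. By (O1), the targets of processor $i$ from time $s$ onward lie in an interval $[y^-,y^+]$ of length at most $\alpha\omega_n$.

Let $c=x_i(s+1)-y_i(s)$, so that $|c|\le\theta_k+\delta$. We claim that

$$y^-+c-\delta\le x_i(t)\le y^++c+\delta,\qquad\forall t>s.$$

This holds at $t=s+1$. Since the zone never narrows, a later upward move ends at a point no greater than $y^+-\theta_k\le y^++c+\delta$. A later downward move ends at a point no smaller than $y^-+\theta_k\ge y^-+c-\delta$. The claim follows, and it gives the required inequality. **Q.E.D.**

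(b) For $n_0=\lceil H\ln^+(R/\delta)\rceil$, Lemma 4.1 gives $\omega_{n_0}\le4\delta H\le\epsilon/2$. From time $t_{n_0+1}$ onward, any two targets of a processor differ by at most $\epsilon/2$.

Two consecutive moves in opposite directions require targets that differ by more than $2\theta_1=\epsilon/2$. Thus each component is monotone from $t_{n_0+1}$ onward. Each move exceeds $\delta$ and the total displacement is at most $4\delta H$, so the component makes fewer than $4H$ moves. There are fewer than $4pH$ changes altogether, and (O2) gives the result.

(c) Take $t_n=2nB$. Consider an update of processor $i$ at a time $t\in[t_N,t_{N+1})$, and suppose that it is the $(k+1)$st. The previous update took place at time $t-B$ or later, so both use only values from times $\ge t_{N-1}$. By (O1) and Lemma 4.1, their targets differ by at most $2R\alpha^N+2\delta H$.

On the other hand, $k+2\le t+2\le5NB$, and therefore

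$$\theta_{k+1}-\theta_k=\frac{\epsilon}{2(k+1)(k+2)}\ge\frac{\epsilon}{50N^2B^2}.\tag{4.2}$$

By assumption, $2\delta H$ is at most half of the right-hand side of (4.2). The same is true of $2R\alpha^N$. To see this, use $\alpha^N\le e^{-N/H}$ and $N^2e^{-N/(2H)}\le16H^2/e^2<2.2H^2$ to obtain

$$200\,\frac R\epsilon\,B^2N^2\alpha^N\le440\,\frac R\epsilon\,B^2H^2e^{-N/(2H)}<1.$$

Thus the target has moved by no more than the zone has widened, and $x_i$ does not change. The vector $x$ is constant on $[t_N,t_{N+1}]$, so $t^*\le t_N$ by (O2). **Q.E.D.**

Each processor changes its component at most once per time step. Part (c) therefore also bounds the number of messages on each link independently of $p$.

### 4.2. Nonexpansive iterations.

Nonexpansive mappings arise in agreement and network flow problems, where the classical convergence theory requires partial asynchronism [TBT]. For these mappings the threshold rule can fail outright.

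**Example 4.1.** This is a nonexpansive version of [BT2, Example 5.1]. Let $f_2(x)=x_2/2$, and let $f_1(x)$ be the projection of $-x_1$ on $[-|x_2|,|x_2|]$. The unmodified iteration converges asynchronously to zero. If the threshold rule starts at $(\epsilon,\epsilon)$, then $x_2$ never moves and $x_1$ alternates in sign forever.

Proposition 4.1(a) ensures termination in this example, and for every other mapping satisfying Assumption 2.1, without control messages. To obtain a time bound as well, we bias each target slightly toward the initial value. Let $\psi$ be the odd function given for $s\ge0$ by

$$\psi(s)=\frac\epsilon2\left(1-\frac1{\ln(e+s/\epsilon)}\right).$$

The *anchored rule* replaces the target $y$ by $y-\psi(y-x_i(0))$, and then applies (4.1) with accuracy $\epsilon/2$ and $\delta=0$.

**Proposition 4.2.** Let $\alpha\le1$, and let Assumption 2.3 hold. Define

$$H'=2(e+2R/\epsilon)\ln^2(e+2R/\epsilon),\qquad\hat H=\min\{H,H'\},$$

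where $H=\infty$ if $\alpha=1$. The anchored rule terminates with $\|f(x)-x\|<\epsilon$, and

$$t^*=O\big(B\hat H\log(B\hat H(2+R/\epsilon))\big).$$

**Proof.** For $|s|\le2R$ we have $1/H'\le\psi'(s)<1$. On the $i$th side of the box $X$, the function $y\mapsto y-\psi(y-x_i(0))$ therefore has slope in $[0,1-1/H']$. It fixes $x_i(0)$, so it maps that side into itself.

The modified targets are consequently generated by a mapping from $X$ into $X$ with modulus at most $1-1/\hat H$. These are the only properties of the mapping used in the proof of Prop. 4.1(c), which gives the time bound. The accuracy follows from $|\psi|<\epsilon/2$. **Q.E.D.**

## 5. LOWER BOUNDS FOR ARBITRARY LOCAL RULES.

### 5.1. Partially asynchronous iterations.

We first check that the preceding time bounds are close to the best possible. Let $f_1(x)=\pm R$, let $f_i(x)=\alpha x_{i-1}$ for $i\ge2$, and let $x(0)=0$. Suppose that every processor updates at every time, with $\tau^i_j(t)=\max\{0,t-B+1\}$ for $j\ne i$.

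Under any local rule, $x_i(t)$ is independent of the sign of $f_1$ when $t\le(i-1)B$. A vector with residuals at most $\epsilon$ satisfies

$$\pm x_i\ge\alpha^{i-1}R-\epsilon(1+\alpha+\cdots+\alpha^{i-1}).$$

Whenever the right-hand side is positive, we have $t^*>(i-1)B$ for one of the two signs.

For $p$ large enough, $1/2\le\alpha<1$ and $R\ge2\epsilon H$, this gives $t^*=\Omega(BH\log(R/(\epsilon H)))$. For $\alpha=1$ and $R\ge3\epsilon$, it gives $t^*=\Omega(BR/\epsilon)$. Thus Prop. 4.1(c) is optimal within a constant factor when $\alpha\ge1/2$ and $R/\epsilon\ge BH^2$. For $\alpha=1$, Prop. 4.2 is optimal within logarithmic factors.

Next we show that the counter cannot simply be removed. A rule is *memoryless* if it has the form $x_i:=\phi_i(x_i,y)$.

**Proposition 5.1.** For every admissible memoryless rule and every $p$, there exist an affine contraction of modulus $1/2$ and an initial vector, with $R\le4\epsilon$, such that the synchronous execution has $t^*\ge p$.

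**Proof.** Admissibility, applied to the constant target zero, gives a number $\xi_i$ with $\phi_i(\xi_i,0)=\xi_i$. The set $S_i=\{y\mid\phi_i(\xi_i,y)=\xi_i\}$ is nonempty. By admissibility again, it is contained in $[\xi_i-\epsilon,\xi_i+\epsilon]$. Hence there are arbitrarily close pairs $y\in S_i$, $y'\notin S_i$.

Choose such pairs $y_i,y_i'$ successively, and let $\Delta_i=\phi_i(\xi_i,y_i')-\xi_i\ne0$. We require that $|y_1'-y_1|\le\epsilon$, and that $|y_i'-y_i|\le|\Delta_{i-1}|/2$ for $i\ge2$. Let $x(0)=\xi$, and define

$$f_1(x)=y_1',\qquad f_i(x)=y_i+\frac{y_i'-y_i}{\Delta_{i-1}}(x_{i-1}-\xi_{i-1}),\quad i\ge2.$$

By induction, $x_i(t)=\xi_i$ for $t<i$, and $x_i(i)=\xi_i+\Delta_i$. Thus $t^*\ge p$. The initial residuals are at most $2\epsilon$, so $R\le4\epsilon$. **Q.E.D.**

### 5.2. Totally asynchronous iterations.

Under total asynchronism, a processor can execute arbitrarily many updates within a single round. This can be used to exhaust any tolerance that it keeps in reserve, however much memory it has.

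**Proposition 5.2.** Let $p=4N+1$. For every admissible local rule, there exist an affine contraction of modulus $1/2$, an initial vector with $R\le36\epsilon$, and a totally asynchronous execution that does not terminate within $N$ rounds.

**Proof.** All components start at zero. We say that a processor has *settled* at a target if its value would never change again, were that target repeated forever. By admissibility, repeating a target causes the processor to settle after finitely many updates, within $\epsilon$ of that target.

There are processors $0,1,\ldots,N$ and auxiliary processors $g_1,\ldots,g_{3N}$. Processor 0 and the auxiliary processors have the constant target $18\epsilon$. Denote their settled values by $\Delta_0$ and $\gamma_1,\ldots,\gamma_{3N}$, respectively. Each is at least $17\epsilon$. Let $\xi_0=0$.

For $1\le i\le N$, let $\eta_i=4\epsilon\,8^{-i}$, and consider the following experiment. Processor $i$ is given the targets $0,\eta_i,2\eta_i,\ldots,4\epsilon$, in this order. Each target is repeated until the processor has settled, and then $N$ more times.

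The first settled value is at most $\epsilon$, and the last is at least $3\epsilon$. Hence there is some $j_i<8^i$ such that the settled values at $j_i\eta_i$ and $(j_i+1)\eta_i$ are of the form $\xi_i$ and $\xi_i+\Delta_i$, with $\Delta_i\ge\eta_i/2$. Define

$$f_i(x)=j_i\eta_i-\sum_{l=1}^{3i}4\epsilon\,2^{-l}\Big(1-\frac{x_{g_l}}{\gamma_l}\Big)+\frac{\eta_i}{\Delta_{i-1}}(x_{i-1}-\xi_{i-1}).\tag{5.1}$$

The coefficients of the auxiliary components sum to less than $1/4$, and $\eta_i/\Delta_{i-1}\le1/4$. Thus $f$ has modulus $1/2$. Since $|\xi_i|\le5\epsilon$, we have $\|f(0)\|=18\epsilon$, and so $R\le36\epsilon$.

The execution begins with a long initial round. First, processor 0 and the auxiliary processors settle. Then processors $1,\ldots,N$ act in turn.

Processor $i$ reads the value $\xi_{i-1}$ of its predecessor; for $i=1$ this is an outdated value. For each auxiliary processor, it reads either the initial value or the settled value. These choices can make the sum in (5.1) equal to any multiple of $\eta_i$ between $0$ and $j_i\eta_i$. We use them to reproduce the experiment through the target $j_i\eta_i$, omitting its last $i-1$ repetitions. Processor $i$ then holds $\xi_i$.

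Let $t_1$ be the end of this phase. From now on there are no delays. In the round $[t_n,t_{n+1})$, for $n=1,\ldots,N$, every processor other than $n$ first performs one update. Processor $n$ then updates until it has settled. After these rounds the execution is synchronous.

By induction on $n$, the updates of processor $i$ in the rounds with $n<i$ are exactly the omitted repetitions, and they cause no change. In the round with $n=i$, its predecessor holds $\xi_{i-1}+\Delta_{i-1}$. Its target is therefore $(j_i+1)\eta_i$, and it settles at $\xi_i+\Delta_i$. In particular, $x_N$ changes after time $t_N$. **Q.E.D.**

Together with Prop. 4.1(b), this shows that the best local rule needs $\Theta(p)$ rounds in the worst case, for fixed $\alpha\in[1/2,1)$ and fixed $R/\epsilon\ge36$.

The proof uses out-of-order delivery in the initial round. If messages must arrive in order, take $8^N$ auxiliary processors and replace the sum in (5.1) by $\sum_{l=1}^{j_i}\eta_i(1-x_{g_l}/\gamma_l)$. Delivering their settled values one at a time reproduces the experiment. The lower bound becomes $\Omega(\log p)$ rounds, which still excludes a bound independent of $p$.

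We conclude that, for maximum norm contractions with scalar components, local termination can be made essentially as fast as convergence under partial asynchronism, but not under total asynchronism. It remains open whether Prop. 4.1(c) extends to vector components with arbitrary norms, and whether randomization can overcome Prop. 5.2.

## REFERENCES

[BT1] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, 1989.

[BT2] D. P. Bertsekas and J. N. Tsitsiklis, "Convergence rate and termination of asynchronous iterative algorithms," *Proc. International Conference on Supercomputing*, 1989.

[DF] C. De Persis and P. Frasca, "Robust self-triggered coordination with ternary controllers," *IEEE Trans. Automatic Control*, 58, 2013.

[DS] E. W. Dijkstra and C. S. Scholten, "Termination detection for diffusing computations," *Information Processing Letters*, 11, 1980.

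[E] D. El Baz, "A method of terminating asynchronous iterative algorithms on message passing systems," *Parallel Algorithms and Applications*, 9, 1996.

[F] J. Fearnley, "Exponential lower bounds for policy iteration," *Proc. ICALP*, 2010.

[FJ] H. R. Feyzmahdavian and M. Johansson, "Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees," *J. Machine Learning Research*, 24, 2023.

[FS] J. Fearnley and R. Savani, "The complexity of the simplex method," *Proc. STOC*, 2015.

[H] B. Halpern, "Fixed points of nonexpanding maps," *Bull. Amer. Math. Soc.*, 73, 1967.

[KP] M. A. Krasnosel'skii and A. V. Pokrovskii, *Systems with Hysteresis*, Springer, 1989.

[L] Y. Low et al., "Distributed GraphLab: a framework for machine learning and data mining in the cloud," *Proc. VLDB Endowment*, 5, 2012.

[M] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, 40, 1934.

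[MB] D. E. Muller and W. S. Bartky, "A theory of asynchronous circuits," *Proc. International Symposium on the Theory of Switching*, Harvard University Press, 1959.

[MG] F. Magoulès and G. Gbikpi-Benissan, "Distributed convergence detection based on global residual error under asynchronous iterations," *IEEE Trans. Parallel and Distributed Systems*, 29, 2018.

[O] P. Orponen, "The computational power of discrete Hopfield nets with hidden units," *Neural Computation*, 8, 1996.

[SB] S. A. Savari and D. P. Bertsekas, "Finite termination of asynchronous iterative algorithms," *Parallel Computing*, 22, 1996.

[TBT] P. Tseng, D. P. Bertsekas and J. N. Tsitsiklis, "Partially asynchronous, parallel algorithms for network flow and other problems," *SIAM J. Control and Optimization*, 28, 1990.

[WS] D. Wingate and K. D. Seppi, "Prioritization methods for accelerating MDP solvers," *J. Machine Learning Research*, 6, 2005.

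[ZY] H. Zhong and Y. Ye, "Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy," arXiv:2609.40147, 2026.
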